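\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\y}{\bm y}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\ww}{\bm w}
\newcommand{\zz}{\bm z}
\newcommand{\ff}{\bm f}
\newcommand{\UU}{\bm U}
\newcommand{\Hc}{\mathfrak H}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}

\title{\Large\bfseries The Critical Regularity of Controls for the 2D Boussinesq Equations\\ with $L^2$ Constraints}
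\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rough a control may be in the periodic two-dimensional Boussinesq equations when the velocity and the temperature are each confined to the unit sphere of $L^2$. Manna, Mohan and Satpathi proved global well-posedness for controls in $L^2_tL^2_x$. For controls in $L^p_tW^{-s,q}_x$, $1\le p,q\le\infty$, we show that the critical exponent is
\[
s_*=\min\Big\{2-\frac2p,\ \ 3-\frac2p-\frac2q,\ \ 1,\ \ \frac54-\frac1{2q},\ \ \frac52-\frac2q\Big\}.
\]
If $s>s_*$, then for every smooth initial velocity and every $H^1$ initial temperature we construct a control in this space under which the velocity tends weakly to zero at a prescribed time. If $s<s_*$, all such controls and all $H^1$ data give a unique global mild solution, which is continuous on the product of the spheres. The same holds at $s=s_*$ when $q\ge2$, or when $p\le2$ and $q>1$; the other borderline cases are left open. The last three entries of $s_*$ come from Sogge's spectral cluster estimates rather than from scaling. In particular, measure-valued controls that are $L^p$ in time with $p>2$ never cause blow-up, whereas controls bounded in $H^{-1-\eps}$ can.

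\medskip
\noindent\textit{Keywords:} constrained Boussinesq equations; rough controls; blow-up; spectral clusters.

\noindent\textit{MSC (2020):} 35Q35, 35B44, 49J20, 42B37.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Constrained flows and earlier work}
A dissipative equation can be made to conserve a chosen quantity by projecting its right-hand side onto the tangent spaces of a level set. Rybka \cite{Ry} and Caffarelli and Lin \cite{CL} studied heat flows of this type. Caglioti, Pulvirenti and Rousset \cite{CPR} treated the two-dimensional vorticity equation with prescribed energy and moment of inertia. Brze\'zniak, Dhariwal and Mariani \cite{BDM} proved global well-posedness of the two-dimensional Navier--Stokes equations on the unit sphere of $L^2$, on the torus and in the plane. Optimal control of that system was considered by Satpathi \cite{Sa} and Mohan \cite{Mo}.

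Our starting point is the work of Manna, Mohan and Satpathi \cite{MMS} on the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\y'&=\pi_{\y}\big(-\nu A\y-B(\y,\y)+\beta\,\PP(\theta e_2)+\Hc\big),& \y(0)&=\y_0,\\
\theta'&=\pi_\theta\big(-\kappa\mathcal A\theta-\y\cdot\nabla\theta\big),&\theta(0)&=\theta_0,
\end{aligned}
\right.
\end{equation}
on $\TT^2$. Here $\nu,\kappa,\beta>0$, $\PP$ is the Leray projection, $A$ is the Stokes operator, $\mathcal A=-\Delta$, and $\pi_gf=f-(f,g)g$. The state lies on $\mathcal M=\mathcal M_1\times\mathcal M_2$, the product of the unit spheres of the mean-zero spaces $\HH$ (divergence-free fields) and $H$ (scalars) in $L^2$. They show that $H^1$ data and a control $\Hc\in L^2(0,T;\HH)$ give a unique global strong solution, and they base an optimal control theory on this result. We know of no earlier result for these constrained fluid equations with deterministic forces outside $L^2(0,T;\HH)$.

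Solutions of \eqref{sys} are normalizations of solutions of an unconstrained system; see \eqref{lift}, and \cite{Hu} for the linear case. Global existence is therefore a question of backward uniqueness. The classical tool for such questions is the Dirichlet quotient of Agmon and Nirenberg \cite{AN} and Bardos and Tartar \cite{BT}, applied to the periodic Navier--Stokes equations in \cite{CFKM}. Rough coefficients are treated in \cite{Ku,KX}, and spectral projection bounds enter the parabolic Carleman estimates of Escauriaza and Vega \cite{EV} and Koch and Tataru \cite{KT}.

\subsection{Rough controls and their motivation}
The space $L^2(0,T;\HH)$ excludes actuators concentrated at points or on curves. Without the constraint this restriction is unnecessary. The two-dimensional Navier--Stokes equations are well posed for forces in $L^1_tL^2_x+L^2_tH^{-1}_x$, and Casas and Kunisch \cite{CK1,CK2} extended both the well-posedness and the optimal control theory to measure-valued forces. Gazzola \cite{Ga} used concentrating radial vortices to show that some classical hypotheses on the force are sharp.

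For \eqref{sys} there is an additional danger. The normalization restores all the energy that viscosity removes. A control may therefore carry the whole velocity to infinite frequency in finite time, and the state then leaves the sphere in the weak limit.

\subsection{Objectives, difficulties and contributions}
Our aim is to find for which spaces $L^p(0,T;\WW^{-s,q})$ this can happen. For $1\le p,q\le\infty$ put
\[
\rho=\max\Big\{0,\frac2q-1\Big\},\qquad
\sigma=\max\Big\{0,\ \frac1{2q}-\frac14,\ \frac2q-\frac32\Big\}.
\]
These are the Sobolev exponent and Sogge's exponent for estimates from $L^q$ to $L^2$, and $0\le\rho-\sigma\le\frac12$. The critical regularity is
\begin{equation}\label{sstar}
s_*=\min\Big\{2-\frac2p-\rho,\ 1-\sigma\Big\}
=\min\Big\{2-\frac2p,\ 3-\frac2p-\frac2q,\ 1,\ \frac54-\frac1{2q},\ \frac52-\frac2q\Big\}.
\end{equation}
Our contributions hold for all $\nu,\kappa,\beta,T>0$ and are the following.
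\begin{enumerate}
\item If $s>s_*$, then every smooth $\y_0$, with any $H^1$ temperature $\theta_0$, is driven weakly to zero at time $T$ by a control in $L^p(0,T;\WW^{-s,q})$ (Theorem~\ref{main}). Each of the five numbers in \eqref{sstar} has its own example.
\item If $s<s_*$, every control in this space and all $H^1$ data give a unique global mild solution (Theorem~\ref{well}). This includes $s=s_*$ if $q\ge2$, or if $p\le2$ and $q>1$.
\item If $2<p<\infty$, $1<q\le2$ and $0\le s<s_*$, the tracking problem with a penalty in this norm has a minimizer (Theorem~\ref{opt}).
\end{enumerate}

The number $1-\sigma$ has a simple heuristic explanation. A force of $L^2$ size $F$, acting near the current wave number $N$, raises the enstrophy $N^2$ at a rate of order $F^2$. Blow-up thus requires $F\gg N$. A unit force in $\WW^{-s,q}$ can have $L^2$ size $N^{s+\sigma}$ on the shell $N\le|k|<N+1$, and no more.

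The main difficulty is to prove that nothing worse than the examples can occur. The estimates of \cite{MMS} rest on the identity $(B(\y,\y),A\y)=0$, but for rough controls the enstrophy may be infinite. Even a truncated enstrophy responds to the force at all lower frequencies, and so does not detect Sogge's exponent. We use instead a moving invariant cone, whose defining form has two parts. A logarithmic part isolates the shell on which the control is effective. A truncated enstrophy supplies the dissipation that absorbs the convection errors of the logarithmic part. The truncation is in the spirit of the $I$-method \cite{CKSTT}, and invariant cones come from the theory of inertial manifolds \cite{MPS}.

A second difficulty is that the velocity need not lie in $L^2_tL^\infty_x$, which the usual bound for the temperature requires. We replace that bound by Lemma~\ref{drift}.

Several of our examples adapt known devices. Passing a solution from one Fourier mode to the next goes back to counterexamples to unique continuation, such as Miller's \cite{Mi}; see \cite{Ro} for a recent use. The beam is Knapp's example, which plays a related role for complex potentials in \cite{BC}. The shrinking vortex is of the kind used in \cite{Ga}.

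\subsection{Outline of the paper}
Section~\ref{s2} contains the functional setting, three estimates for the convection terms, and the well-posedness theorem. Section~\ref{s3} treats the optimal control problem. The examples are constructed in Section~\ref{s4}.

\section{Well-posedness for rough controls}\label{s2}

\subsection{Functional setting}
Let $\TT^2=\mathbb R^2/\mathbb Z^2$ and write $f=\sum_{k\in2\pi\mathbb Z^2}\hat f_ke^{ik\cdot x}$. The $L^2$ norm is $\|\cdot\|$. For $I\subset[0,\infty)$, $\Pi_I$ is the projection onto the modes with $|k|\in I$. The spaces $\HH^\tau$ and $\WW^{-s,q}$ consist of the real, divergence-free, mean-zero distributions for which, respectively,
\[
\|\ff\|_{\HH^\tau}=\|(-\Delta)^{\tau/2}\ff\|<\infty,\qquad
\|\ff\|_{-s,q}=\|(-\Delta)^{-s/2}\ff\|_{L^q}<\infty .
\]
We set $\HH=\HH^0$, $\VV=\HH^1$, $\VV'=\HH^{-1}$ and $V=H\cap H^1(\TT^2)$. On divergence-free fields, $A=-\Delta$.

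We use two standard consequences of Bernstein's inequalities, valid for all Lebesgue exponents in $[1,\infty]$. If $\ff$ has spectrum in $|k|\asymp N$, then $\|\ff\|_{-s,q}\asymp N^{-s}\|\ff\|_{L^q}$. Summation over dyadic pieces gives, for mean-zero fields $\bm g$,
\begin{equation}\label{emb}
\|\PP\bm g\|_{-s_2,q_2}\le C\|(-\Delta)^{-s_1/2}\bm g\|_{L^{q_1}}
\quad\text{if } s_2>s_1+2\Big(\frac1{q_1}-\frac1{q_2}\Big)_+ .
\end{equation}

For mean-zero scalars and fields we also use the Besov norm $\|f\|_\BB=\sum_{j\ge0}2^{j/2}\|\Pi_{[2^j,2^{j+1})}f\|$. It satisfies $\|f\|\le\|f\|_\BB$ and
\begin{equation}\label{besov}
\|f\|_{L^4}\le C\|f\|_\BB,\qquad \|f\|_\BB^2\le C\|f\|\,\|\nabla f\|,\qquad \|f\|_\BB\le C_\eps\|f\|_{H^{1/2+\eps}} .
\end{equation}
For a compact time interval $I$ let $\mathcal X(I)=C(I;L^2)\cap L^4(I;\BB)$.

\subsection{Linear operators}
Sogge's theorem \cite{So}, in dual form and in dimension two, states that
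\begin{equation}\label{sogge}
\|\Pi_{[r,r+1)}g\|\le C(1+r)^{\sigma}\|g\|_{L^q},\qquad r\ge0,\quad 1\le q\le2 .
\end{equation}

\begin{lemma}\label{shell}
Let $1\le q\le2$, $s\ge0$ and $R,h\ge1$. If $I\subset[0,R]$ is an interval of length at most $2h$, then $\|\Pi_I\ff\|\le CR^{s+\sigma}h^{\rho-\sigma}\|\ff\|_{-s,q}$.
\end{lemma}

\begin{proof}
It suffices to bound $\Pi_I:L^q\to L^2$. For $q\le6/5$ we have $\rho-\sigma=\frac12$, and the bound follows from \eqref{sogge} by orthogonality. For $q=2$ it is trivial. On $6/5\le q\le2$ both $\rho$ and $\sigma$ are affine in $1/q$, so interpolation gives the rest.
\end{proof}

We call $\mathcal U$ an \emph{admissible space} if it is $\mathcal U_0=L^1(0,T;\HH)+L^2(0,T;\VV')$, or if
\begin{equation}\label{adm}
\mathcal U=L^p(0,T;\HH^{-\gamma}),\qquad 2<p<\infty,\qquad 0\le\gamma<\gamma+\eps<\min\Big\{2-\frac2p,\frac32\Big\}
\end{equation}
for some $\eps>0$. Under \eqref{adm}, Young's inequality shows that on $(0,T)$
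\begin{equation}\label{young}
\|t^{-\frac{\gamma+\eps}2}*a\|_{L^\infty}+\|t^{-\frac{\gamma+\eps}2-\frac14}*a\|_{L^4}\le C\|a\|_{L^p}.
\end{equation}
For an admissible space, the Duhamel operator of $\partial_t+\nu A$ maps $\mathcal U(I)$ into $\mathcal X(I)$, uniformly in $I\subset[0,T]$. For $\mathcal U_0$ this follows from the energy inequality and \eqref{besov}. In the case \eqref{adm} it follows from \eqref{young} and
\begin{equation}\label{smooth}
\|e^{-tA}\ff\|_{\HH^\tau}\le Ct^{-(\tau+\gamma)/2}\|\ff\|_{\HH^{-\gamma}},\qquad\tau\ge0 .
\end{equation}

\subsection{The bilinear operator}
Let $B(\uu,\vv)=\PP(\uu\cdot\nabla\vv)$ and $b(\uu,\vv,\ww)=\int(\uu\cdot\nabla\vv)\cdot\ww\,dx$. We recall from \cite{Te} the inequality $\|f\|_{L^4}^2\le C\|f\|\|\nabla f\|$ of Ladyzhenskaya, and that
\begin{equation}\label{cancel}
\|B(\uu,\vv)\|_{\VV'}\le\|\uu\|_{L^4}\|\vv\|_{L^4},\qquad b(\uu,\vv,\vv)=0,\qquad b(\ww,\ww,A\ww)=0
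\end{equation}
for $\uu,\vv\in\VV$ and $\ww\in\HH^2$. Our first lemma says that convection is weak near a single shell.

\begin{lemma}\label{fourier}
For $\vv\in\VV$ and $r\ge0$, $\ \sup_k|\widehat{B(\vv,\vv)}_k|\le2\|\vv\|\,\|(A^{1/2}-r)\vv\|$.
\end{lemma}

\begin{proof}
By density we may take $\vv=\nabla^\perp\Psi$ with $\Psi$ a trigonometric polynomial. The curl of $B(\vv,\vv)$ is $\nabla^\perp\Psi\cdot\nabla\Delta\Psi$. After symmetrization,
\[
|k|\,|\widehat{B(\vv,\vv)}_k|=\frac12\Big|\sum_{l+m=k}(l^\perp\cdot m)(|m|^2-|l|^2)\hat\Psi_l\hat\Psi_m\Big| .
\]
Since $|l^\perp\cdot m|\le|k|\min\{|l|,|m|\}$, we have $|l^\perp\cdot m|(|l|+|m|)\le2|k||l||m|$. Hence
\[
|\widehat{B(\vv,\vv)}_k|\le\sum_{l+m=k}\big(\big||l|-r\big|+\big||m|-r\big|\big)|\hat\vv_l||\hat\vv_m|,
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $\mu>0$ we define
\[
A_\mu=\min\{A,\mu\},\qquad E_\mu(\vv)=(A_\mu\vv,\vv),\qquad \vv^\flat=\Pi_{[0,\sqrt\mu/2]}\vv,\qquad \vv^\sharp=\vv-\vv^\flat .
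\]

\begin{lemma}\label{flux}
If $\vv\in\VV$ and $\|\vv\|\le2$, then $|b(\vv,\vv,A_\mu\vv)|\le C\,(E_\mu(\vv)/\mu)^{1/4}\,\mu\|\nabla\vv^\sharp\|^2$.
\end{lemma}

\begin{proof}
Insert $\vv=\vv^\flat+\vv^\sharp$ in all three arguments. The term without $\vv^\sharp$ vanishes by \eqref{cancel}. In the three terms that are linear in $\vv^\sharp$, only $\ww=\Pi_{[0,\sqrt\mu]}\vv^\sharp$ contributes, and $A_\mu\ww=A\ww$. Their sum is the derivative at $\tau=0$ of $b(\vv^\flat+\tau\ww,\vv^\flat+\tau\ww,A(\vv^\flat+\tau\ww))$, which is zero.

Put $\delta=E_\mu(\vv)/\mu\le4$ and $G=\|\nabla\vv^\sharp\|$. Then $\|\nabla\vv^\flat\|^2\le\delta\mu$ and $\|\vv^\sharp\|\le2\min\{\mu^{-1/2}G,\delta^{1/2}\}$. By Ladyzhenskaya's inequality,
\[
\|\vv^\flat\|_{L^4}+\mu^{-1}\|A_\mu\vv^\flat\|_{L^4}\le C(\delta\mu)^{1/4},\qquad
\|\vv^\sharp\|_{L^4}+\mu^{-1}\|A_\mu\vv^\sharp\|_{L^4}\le C\|\vv^\sharp\|^{1/2}G^{1/2}.
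\]
H\"older's inequality now bounds the four remaining terms:
\begin{align*}
|b(\vv^\sharp,\vv^\sharp,A_\mu\vv^\flat)|+|b(\vv^\flat,\vv^\sharp,A_\mu\vv^\sharp)|&\le C\delta^{1/4}\mu G^2,\\
|b(\vv^\sharp,\vv^\flat,A_\mu\vv^\sharp)|+|b(\vv^\sharp,\vv^\sharp,A_\mu\vv^\sharp)|&\le C\delta^{1/2}\mu G^2.\qedhere
\end{align*}
\end{proof}

In the next lemma the constant does not depend on the shift $\lambda$.

\begin{lemma}\label{drift}
For $\vv\in\BB$, $\theta\in D(\mathcal A)$ and $\lambda\in\mathbb R$,
\[
\|\vv\cdot\nabla\theta\|^2\le C\|\vv\|_\BB^2\,\|\nabla\theta\|\big(\|\nabla\theta\|+\|(\mathcal A-\lambda)\theta\|\big).
\]
\end{lemma}

\begin{proof}
Let $g\in H^2(\TT;\mathbb C)$ be nonconstant, $m\in\mathbb R$ and $n_0=\sqrt{m_+}$. Then $|n^2-m|\ge|n|\,||n|-n_0|$ for $n\in2\pi\mathbb Z$. For $R\ge1$, split $\sum|n||\hat g_n|$ according to whether $||n|-n_0|\le R$. This gives
\[
\|g'\|_{L^\infty}\le CR^{1/2}\|g'\|+CR^{-1/2}\|g''+mg\| .
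\]
With $R=1+\|g''+mg\|/\|g'\|$ we obtain $\|g'\|_{L^\infty}^2\le C\|g'\|(\|g'\|+\|g''+mg\|)$. Apply this to the Fourier coefficients of $\theta$ in $x_2$, with $m=\lambda-k_2^2$, and sum over $k_2$:
\[
\sup_{x_1}\int|\partial_1\theta|^2\,dx_2\le C\|\nabla\theta\|\big(\|\nabla\theta\|+\|(\mathcal A-\lambda)\theta\|\big).
\]
Bernstein's inequality in $x_2$ gives $\int\sup_{x_2}|v_1|^2dx_1\le C\|\vv\|_\BB^2$. The product of these bounds controls $\|v_1\partial_1\theta\|^2$. The term $v_2\partial_2\theta$ is symmetric.
\end{proof}

\subsection{Abstract formulation and local solutions}
The projection in \eqref{sys} contains $\|\nabla\y\|^2$ and $(\Hc,\y)$, which may be undefined for rough controls. Both disappear in the lifted system
\begin{equation}\label{lift}
\left\{
\begin{aligned}
\uu'+\nu A\uu+\|\uu\|^{-1}B(\uu,\uu)&=\|\uu\|\,\ff,\qquad \ff:=\Hc+\beta\|\vartheta\|^{-1}\PP(\vartheta e_2),\\
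\vartheta'+\kappa\mathcal A\vartheta+\|\uu\|^{-1}\operatorname{div}(\uu\vartheta)&=0,\qquad\qquad (\uu,\vartheta)(0)=(\y_0,\theta_0).
\end{aligned}
\right.
\end{equation}

\begin{definition}\label{mild}
A \emph{mild solution} of \eqref{sys} on $[0,T]$ is a pair $(\y,\theta)=(\uu/\|\uu\|,\vartheta/\|\vartheta\|)$, where $\uu,\vartheta\in\mathcal X([0,T])$ take values in $\HH\setminus\{0\}$ and $H\setminus\{0\}$ and solve \eqref{lift} in the sense of distributions.
\end{definition}

A mild solution belongs to $C([0,T];\mathcal M)$. A strong solution in the sense of \cite{MMS}, that is, a solution of \eqref{sys} in $L^2_tH^2_x\cap H^1_tL^2_x$ with values in $\mathcal M$, is a mild solution. Indeed, one takes
\[
\uu=\y\exp\Big(\int_0^t\big((\ff,\y)-\nu\|\nabla\y\|^2\big)dr\Big),\qquad
\vartheta=\theta\exp\Big(-\kappa\int_0^t\|\nabla\theta\|^2dr\Big).
\]
Conversely, differentiation of $\uu/\|\uu\|$ gives back the first equation of \eqref{sys} whenever $\uu\in L^2_t\VV$ and $\uu'\in\mathcal U_0$. From now on $(\y_0,\theta_0)\in(\VV\times V)\cap\mathcal M$.

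\begin{lemma}\label{temp}
Let $\y\in L^4(0,T;\BB)$ take values in $\mathcal M_1$. The equation $\vartheta'+\kappa\mathcal A\vartheta+\operatorname{div}(\y\vartheta)=0$, $\vartheta(0)=\theta_0$, has a unique solution in $\mathcal X([0,T])$. It lies in $C([0,T];V)\cap L^2(0,T;D(\mathcal A))$ and is nonzero at every time. With $\theta=\vartheta/\|\vartheta\|$,
\begin{equation}\label{tempest}
\|\nabla\theta(t)\|^2\le\|\nabla\theta_0\|^2\exp\Big(C_\kappa\int_0^t\|\y\|_\BB^4\,dr\Big),\qquad
\|\vartheta(t)\|=\exp\Big(-\kappa\int_0^t\|\nabla\theta\|^2dr\Big).
\end{equation}
\end{lemma}

\begin{proof}
A solution in $\mathcal X$ has $\y\vartheta\in L^2_tL^2_x$. It thus belongs to $L^2_tV$, and the energy identity gives uniqueness. For Galerkin approximations, Lemma~\ref{drift} with $\lambda=0$ yields
\[
\frac{d}{dt}\|\nabla\vartheta\|^2+\kappa\|\mathcal A\vartheta\|^2\le C_\kappa\|\y\|_\BB^4\|\nabla\vartheta\|^2 .
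\]
This gives a solution with the stated regularity and with $\vartheta'\in L^2_tH$.

As long as $\vartheta\ne0$, put $\Theta=\|\nabla\theta\|^2$ and $S=\|(\mathcal A-\Theta)\theta\|$. Then
\begin{equation}\label{quot}
\tfrac12\Theta'=-\kappa S^2-\big(\y\cdot\nabla\theta,(\mathcal A-\Theta)\theta\big).
\end{equation}
By Lemma~\ref{drift} with $\lambda=\Theta$, the last term is at most $C\|\y\|_\BB(\Theta^{1/2}S+\Theta^{1/4}S^{3/2})$. Since $\|\y\|_\BB\ge1$, Young's inequality gives $\Theta'\le C_\kappa\|\y\|_\BB^4\Theta$. Together with the energy identity this proves \eqref{tempest}, which in turn excludes a first zero of $\|\vartheta\|$.
\end{proof}

\begin{lemma}\label{local}
Let $\Hc$ belong to an admissible space $\mathcal U$. Then \eqref{sys} has a unique maximal mild solution. On compact subintervals of its interval of existence it depends continuously on $\Hc\in\mathcal U$. If it is defined on $[0,T^*)$, $T^*\le T$, and
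\begin{equation}\label{crit}
0<\inf_{t<T^*}\|\uu(t)\|\le\sup_{t<T^*}\|\uu(t)\|<\infty,\qquad \uu\in L^4(0,T^*;\BB),
\end{equation}
then it extends to $[0,T^*]$, and further if $T^*<T$.
\end{lemma}

\begin{proof}
Start at any time from data in $(\HH\setminus\{0\})\times(H\setminus\{0\})$. Consider the ball of radius $\delta$ in $\mathcal X(I)$ around the free heat evolution. For $\delta$ and then $|I|$ small, its elements have $L^4_t\BB$ norm at most $2\delta$, and the $L^2$ norms of both components stay within a factor $2$ of their initial values.

On this ball the convection terms of \eqref{lift} have size $C\delta^2$ and Lipschitz constant $C\delta$ in $L^2_tH^{-1}_x$. The Duhamel integral of $\|\uu\|\ff$ has size and Lipschitz constant at most $C(\|\Hc\|_{\mathcal U(I)}+|I|)$ in $\mathcal X(I)$, which tends to zero with $|I|$. The Duhamel map is therefore a contraction. Any solution lies in such a ball for a short time, whence uniqueness.

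The parameters $\delta$ and $|I|$ can be chosen uniformly for data near a given compact set and for controls near $\Hc$. The fixed point is Lipschitz in both, and finitely many steps give continuous dependence.

Under \eqref{crit}, Lemma~\ref{temp} bounds $\|\nabla\vartheta\|$ from above and $\|\vartheta\|$ from below. The convection terms then lie in $L^2(0,T^*;H^{-1})$. By Duhamel's formula, $(\uu,\vartheta)$ has a limit in $\HH\times H$ at $T^*$. Both components of the limit are nonzero, and we may restart from it.
\end{proof}

\subsection{Global well-posedness below the critical exponent}

\begin{theorem}\label{well}
Let $1\le p,q\le\infty$. Assume that $s<s_*$, or that $s=s_*$ and either $q\ge2$, or $p\le2$ and $q>1$. For every $(\y_0,\theta_0)\in(\VV\times V)\cap\mathcal M$ and every $\Hc\in L^p(0,T;\WW^{-s,q})$, the system \eqref{sys} has a unique mild solution on $[0,T]$. Its temperature belongs to $C([0,T];V)\cap L^2(0,T;D(\mathcal A))$. The map $\Hc\mapsto(\y,\theta)$ is continuous into $C([0,T];\mathcal M)$.
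\end{theorem}

The proof rests on two a priori estimates. The first covers the energy class of forces.

\begin{proposition}\label{energy}
If $\Hc\in\mathcal U_0$, every mild solution on $[0,T^*)$ satisfies \eqref{crit}.
\end{proposition}

\begin{proof}
Write $\ff=\ff_1+\ff_2$ with $\ff_1\in L^1_t\HH$ and $\ff_2\in L^2_t\VV'$. On compact subintervals, $\uu\in L^2_t\VV$ and $\uu'\in\mathcal U_0$. Put $E=E_\mu(\y)$ and $\ww=(A_\mu-E)\y$. Since $(\ww,\y)=0$,
\[
\tfrac12E'=-\nu D-b(\y,\y,A_\mu\y)+\langle\ff,\ww\rangle,\qquad
D=\sum_k(|k|^2-E)(\min\{|k|^2,\mu\}-E)|\hat\y_k|^2 .
\]
Suppose $E\le\mu/8$. All terms of $D$ are nonnegative, and termwise comparison gives
\[
\mu\|\nabla\y^\sharp\|^2\le16D,\qquad \|\nabla\ww\|^2\le\mu D,\qquad\|\ww\|\le\mu .
\]
By Lemma~\ref{flux} there is $\delta_0\in(0,\frac18]$, depending only on $\nu$, such that $|b(\y,\y,A_\mu\y)|\le\nu D/2$ whenever $E\le\delta_0\mu$. Under this condition,
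\begin{equation}\label{Eineq}
E'+\tfrac\nu2D\le\mu g,\qquad g=2\|\ff_1\|+\tfrac2\nu\|\ff_2\|_{\VV'}^2\in L^1(0,T^*).
\end{equation}
Choose $t_0<T^*$ with $\int_{t_0}^{T^*}g<\delta_0/2$. By dominated convergence we can then choose $\mu$ with $E_\mu(\y(t_0))<\delta_0\mu/2$. It follows from \eqref{Eineq} that $E<\delta_0\mu$ on $[t_0,T^*)$ and that $D$ is integrable there. Thus $\|\nabla\y\|^2\le\mu/4+16D/\mu$ is integrable, and so is $(\log\|\uu\|)'=\langle\ff,\y\rangle-\nu\|\nabla\y\|^2$. With \eqref{besov}, this proves \eqref{crit}.
\end{proof}

The second estimate allows infinite enstrophy.

\begin{proposition}\label{cone}
Let $2<p<\infty$, $1\le q\le2$, $0\le s<s_*$ and $\|\Hc\|_{L^p(0,T;\WW^{-s,q})}\le M$. Then $\Hc$ lies in an admissible space, and every mild solution on $[0,T^*)$ satisfies \eqref{crit} and
\begin{equation}\label{tail}
\sup_{t<T^*}\|\Pi_{(R,\infty)}\y(t)\|\to0\qquad\text{as }R\to\infty .
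\end{equation}
For fixed data and $M$, the bounds in \eqref{crit} and the convergence in \eqref{tail} are uniform in $\Hc$ and $T^*$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The cone.}
Let $\eps=(s_*-s)/3$ and $\gamma=s+\rho+\eps$. Since $s_*+\rho\le\min\{2-2/p,3/2\}$, condition \eqref{adm} holds. Put $a(t)=1+\beta+\|\Hc(t)\|_{-s,q}$. Then $\|\ff\|_{-s,q}\le a$. By \eqref{emb}, $\WW^{-s,q}\subset\HH^{-\gamma}$, so $\Hc$ lies in an admissible space and $\|\ff\|_{\HH^{-\gamma}}\le Ca$. Define
\[
\zeta=t^{-\frac{\gamma+\eps}2-\frac14}*a,\qquad \eta=(a^p+\zeta^4)^{1/2}\ge1,\qquad c_0=\Big(\int_0^T\eta^2dt\Big)^{-1}.
\]
By \eqref{young}, $c_0$ is bounded below in terms of $M$.

Let $N$ be a large parameter. The constants $c,C$ below may depend on $M$, $T$, the data, the coefficients and the exponents, but not on $N$. Set
\[
\ell=\log N,\qquad \mu=\ell N^2,\qquad K=\ell^5,\qquad
\Lambda(t)=N^2\Big(1+c_0\int_0^t\eta^2dr\Big)\in[N^2,2N^2].
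\]
We remove the response to the highest frequencies of the force by writing $\uu=\vv+\zz$, where
\[
\zz(t)=\int_0^te^{-\nu(t-r)A}\,\|\uu(r)\|\,\Pi_{(\sqrt\mu,\infty)}\ff(r)\,dr .
\]
Then
\begin{equation}\label{veq}
\vv'+\nu A\vv+\|\uu\|^{-1}B(\uu,\uu)=\|\uu\|\,\Pi_{[0,\sqrt\mu]}\ff,\qquad\vv(0)=\y_0,
\end{equation}
so $\vv\in L^2_t\VV$ and $\vv'\in L^2_t\VV'$ on compact subintervals. Introduce
\[
d_k=\min\{|k|^2,\mu\}-\Lambda,\qquad \psi_k=\operatorname{arsinh}\frac{d_k}N,\qquad \phi_k=\psi_k+\frac{Kd_k}{N^2},\qquad
Q=\sum_k\phi_k|\hat\vv_k|^2 .
\]
We denote the corresponding Fourier multipliers by $\psi$ and $\phi$. Note that $|\psi_k|\le C\ell$ and $|\phi_k|\le C\ell^6$. Also $Q(0)\le C\ell+K(N^{-2}\|\nabla\y_0\|^2-1)<0$ for large $N$.

We claim that, for all sufficiently large $N$,
\begin{equation}\label{boot}
Q\le0\qquad\text{and}\qquad\|\zz\|\le\tfrac1{10}\|\uu\|
\end{equation}
on $[0,T^*)$. By continuity it suffices to assume \eqref{boot} on some interval $[0,t_1]$ and to show that both inequalities are strict there.

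\medskip\noindent\textbf{Step 2. The size of $\uu$ and $\zz$.}
Since $Q=(\psi\vv,\vv)+KN^{-2}(E_\mu(\vv)-\Lambda\|\vv\|^2)\le0$, we have
\begin{equation}\label{Ebound}
E_\mu(\vv)\le3N^2\|\vv\|^2 .
\end{equation}
Hence $\|\Pi_{(10N,\infty)}\vv\|^2\le\frac3{100}\|\vv\|^2$, and $\uu_1=\Pi_{[0,10N]}\uu$ satisfies $\frac12\|\uu\|\le\|\uu_1\|\le\|\uu\|$. Using \eqref{lift} and $|\widehat{B(\uu,\uu)}_k|\le|k|\|\uu\|^2$, we find
\[
\Big|\frac d{dt}\log\|\uu_1\|\Big|\le C(N^2+N^\gamma a)\le C(N^2+a^p).
\]
The last step is Young's inequality, with $\gamma\le2-2/p$. Therefore
\begin{equation}\label{ratio}
\|\uu(r)\|\le Ce^{CN^2|t-r|}\|\uu(t)\|,\qquad r,t\in[0,t_1].
\end{equation}
On the frequencies of $\zz$, the operator $e^{-\nu(t-r)A/2}$ has norm at most $e^{-\nu\ell N^2(t-r)/2}$. For large $N$ this absorbs the exponential in \eqref{ratio}. We apply \eqref{smooth} to the other half of the semigroup and use \eqref{young}, obtaining
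\begin{equation}\label{z1}
\|\zz\|_{\HH^\eps}\le C\|\uu\|,\qquad\|\zz\|_{\HH^{1/2+\eps}}\le C\zeta\|\uu\| .
\end{equation}
As $\zz$ has only frequencies larger than $N$,
\begin{equation}\label{z2}
\|\zz\|\le CN^{-\eps}\|\uu\|,\qquad N^{1/2}\|\zz\|+\|\zz\|_{L^4}\le CN^{-\eps}\eta^{1/2}\|\uu\| .
\end{equation}
In particular the second inequality of \eqref{boot} is strict.

\medskip\noindent\textbf{Step 3. The dissipation.}
The function $Q$ is absolutely continuous. By \eqref{veq},
\begin{equation}\label{Qeq}
\tfrac12Q'+\nu\Lambda Q=-\sum_kW_k|\hat\vv_k|^2-\|\uu\|^{-1}b(\uu,\uu,\phi\vv)+\|\uu\|\,(\Pi_{[0,\sqrt\mu]}\ff,\phi\vv),
\end{equation}
where, with $D_k=\big||k|^2-\Lambda\big|\ge|d_k|$,
\[
W_k=\nu D_k|\psi_k|+\frac{\nu KD_k|d_k|}{N^2}+\frac{c_0\eta^2}2\Big(\frac{N^2}{(N^2+d_k^2)^{1/2}}+K\Big).
\]
Put $w_k=D_k+N\eta+\eta^2$. If $|d_k|\le N$, then $D_k=|d_k|$ and the last term of $W_k$ is at least $cN\eta^2\ge cw_k$. If $|d_k|>N$, the first and last terms add up to at least $c(D_k+N^2\eta^2/D_k+\eta^2)\ge cw_k$. Thus
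\begin{equation}\label{diss}
\sum_kW_k|\hat\vv_k|^2\ge c(X^2+KY^2),\qquad X^2:=\sum_kw_k|\hat\vv_k|^2,\quad Y^2:=\frac1{N^2}\sum_kD_k|d_k||\hat\vv_k|^2 .
\end{equation}

The right-hand side of \eqref{Qeq} is homogeneous of degree two in $(\uu,\vv,\zz)$. In estimating it at a fixed time we may therefore assume that $\|\uu\|=1$. Then $\frac9{10}\le\|\vv\|\le\frac{11}{10}$, and the definitions give
\begin{equation}\label{XY}
N\eta+\eta^2+\|\nabla\vv^\sharp\|^2\le CX^2,\qquad \|\nabla\vv\|\le C(N+X),\qquad
\ell\|\nabla\vv^\sharp\|^2+\|(A^{1/2}-\sqrt\Lambda)\vv\|^2\le CY^2 .
\end{equation}
Here we used that $D_k\ge|k|^2/2$ and $d_k\ge\mu/8$ when $|k|^2>\mu/4$. We also have
\begin{equation}\label{wk}
w_k\ge N\big(\eta+\big||k|-\sqrt\Lambda\big|\big).
\end{equation}
A shell of unit width inside $|k|\le\sqrt\mu$ contains at most $C\sqrt\mu$ lattice points. Hence $\sum_{|k|^2\le\mu}w_k^{-1}\le C\ell^2$, and
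\begin{equation}\label{l1}
\sum_{|k|^2\le\mu}|\hat\vv_k|\le C\ell X .
\end{equation}

\medskip\noindent\textbf{Step 4. The control term.}
Let $R=\sqrt\mu$. For dyadic $h\in[1,2R]$ put $I_h=[\sqrt\Lambda-h,\sqrt\Lambda+h]\cap[0,R]$ and $h_0=\min\{h,\eta\}$. Since $0\le\rho-\sigma\le\frac12$ and $p>2$,
\[
\frac{h^{\rho-\sigma}}{(\eta+h)^{1/2}}\le\frac{h_0^{\rho-\sigma}}{\eta^{1/2}},\qquad a\le\eta^{2/p}\le\eta\,h_0^{2/p-1}.
\]
Lemma~\ref{shell} now gives
\[
\frac{\|\Pi_{I_h}\ff\|}{(\eta+h)^{1/2}}\le CR^{s+\sigma}h_0^{\rho-\sigma+2/p-1}\eta^{1/2}\le CR^{1+s-s_*}\eta^{1/2}.
\]
The last inequality need only be checked for $h_0=1$ and $h_0=2R$, and these two cases give the two terms in the first formula of \eqref{sstar}. Summing over the $O(\ell)$ values of $h$ and using \eqref{wk}, we obtain
\[
\sum_{|k|^2\le\mu}\frac{|\hat\ff_k|^2}{w_k}\le C\ell^2N^{-6\eps}N\eta\le C\ell^2N^{-6\eps}X^2 .
\]
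Consequently,
\begin{equation}\label{e1}
|(\Pi_{[0,\sqrt\mu]}\ff,\phi\vv)|\le C\ell^7N^{-3\eps}X^2 .
\end{equation}

\medskip\noindent\textbf{Step 5. The convection term.}
From \eqref{z2}, \eqref{XY} and Ladyzhenskaya's inequality,
\[
(N+X)\|\zz\|\le CN^{-\eps}X,\qquad (N+X)\|\zz\|_{L^4}^2\le CN^{-2\eps}X^2,\qquad (N+X)\|\vv^\sharp\|_{L^4}^2\le CX^2 .
\]
By \eqref{l1}, $\|\vv^\flat\|_{L^\infty}\le C\ell X$. An integration by parts therefore yields
\begin{align}
|b(\uu,\uu,\phi\vv)-b(\vv,\vv,\phi\vv)|
&\le C\|\nabla\phi\vv\|\big(\|\zz\|\|\vv^\flat\|_{L^\infty}+\|\zz\|_{L^4}\|\vv^\sharp\|_{L^4}+\|\zz\|_{L^4}^2\big)\notag\\
&\le C\ell^7N^{-\eps}X^2.\label{e2}
\end{align}
Let $\psi_\infty$ be the common value of $\psi_k$ for $|k|^2\ge\mu$. As $b(\vv,\vv,\vv)=0$,
\[
b(\vv,\vv,\phi\vv)=KN^{-2}b(\vv,\vv,A_\mu\vv)+b(\vv,\vv,(\psi-\psi_\infty)\vv).
\]
For the first term we use Lemma~\ref{flux} and \eqref{Ebound}. For the second we use Lemma~\ref{fourier} with $r=\sqrt\Lambda$, and \eqref{l1}. In view of \eqref{XY},
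\begin{equation}\label{e3}
|b(\vv,\vv,\phi\vv)|\le CK\ell^{-1/4}Y^2+C\ell^2XY\le C\ell^{-1/4}(X^2+KY^2).
\end{equation}

\medskip\noindent\textbf{Step 6. Conclusion.}
For large $N$, the terms \eqref{e1}, \eqref{e2} and \eqref{e3} are absorbed by \eqref{diss}. Dropping the normalization $\|\uu\|=1$, we have shown that
\begin{equation}\label{Qfinal}
Q'+2\nu\Lambda Q\le-c\sum_kw_k|\hat\vv_k|^2\qquad\text{a.e. on }[0,t_1].
\end{equation}
Thus $Q(t)\le Q(0)\exp(-2\nu\int_0^t\Lambda)<0$, and \eqref{boot} holds on all of $[0,T^*)$.

Fix one such $N$. Then \eqref{ratio} bounds $\|\uu\|$ from above and below. Hence $Q$ is bounded, and integration of \eqref{Qfinal} bounds $\vv$ in $L^2(0,T^*;\VV)$. By \eqref{z1}, $\zz$ is bounded in $L^4(0,T^*;\HH^{1/2+\eps})$. With \eqref{besov} this gives \eqref{crit}. Finally, \eqref{Ebound} and \eqref{z2} give $\|\Pi_{(\sqrt\mu,\infty)}\y\|\le C(\ell^{-1/2}+N^{-\eps})$ for every large $N$, which proves \eqref{tail}.
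\end{proof}

\begin{proof}[Proof of Theorem~\ref{well}]
Suppose first that $q\ge2$ or $p\le2$. Let $\bar p=\min\{p,2\}$ and $\gamma=2-2/\bar p\in[0,1]$. Then $\WW^{-s,q}\subset\HH^{-\gamma}$. For $q\ge2$ this is H\"older's inequality. For $q<2$ it follows from \eqref{emb} if $s<s_*$, and from Sobolev's embedding if $s=s_*$ and $q>1$. With $R(t)=\|\Hc(t)\|_{\HH^{-\gamma}}^{\bar p/2}$ we have
\[
\|\Pi_{[0,R]}\Hc\|+\|\Pi_{(R,\infty)}\Hc\|_{\VV'}^2\le2\|\Hc\|_{\HH^{-\gamma}}^{\bar p}.
\]
So the control space embeds continuously in $\mathcal U_0$, and Proposition~\ref{energy} applies.

If $q<2$ and $p>2$, then $s_*>0$. After replacing $p=\infty$ by a large finite exponent and increasing $s$ if necessary, Proposition~\ref{cone} applies. In both cases Lemmas~\ref{local} and \ref{temp} complete the proof.
\end{proof}

\begin{remark}\label{meas}
The Leray projection maps finite measures boundedly into $\WW^{-s,1}$ for every $s>0$. For $q=1$ we have $s_*=\min\{1-2/p,1/2\}$. Theorem~\ref{well} therefore covers measure-valued forces whose total variation lies in $L^p(0,T)$ with $p>2$. For $p<2$, Theorem~\ref{main} gives blow-up with a force in $L^p_tL^1_x$.
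\end{remark}

\section{Optimal control problem}\label{s3}
Let $(\y_d,\theta_d)\in L^2(0,T;\HH\times H)$ and $(\y_f,\theta_f)\in\HH\times H$. For the mild solution $(\y,\theta)$ with control $\Hc$, set
\begin{align*}
J(\Hc)={}&\frac12\int_0^T\big(\|\y-\y_d\|^2+\|\theta-\theta_d\|^2\big)dt+\frac1p\int_0^T\|\Hc\|_{-s,q}^p\,dt\\
&+\frac12\|\y(T)-\y_f\|^2+\frac12\|\theta(T)-\theta_f\|^2 .
\end{align*}
Unlike the cost in \cite{MMS}, $J$ contains no enstrophy term, so all compactness has to come from the equation.

\begin{theorem}\label{opt}
Let $2<p<\infty$, $1<q\le2$, $0\le s<s_*$ and $(\y_0,\theta_0)\in(\VV\times V)\cap\mathcal M$. Then $J$ attains its minimum on every nonempty closed convex set $\mathcal U_{ad}\subset L^p(0,T;\WW^{-s,q})$.
\end{theorem}

\begin{proof}
The control space is reflexive, so there is a minimizing sequence with $\Hc_n\rightharpoonup\Hc\in\mathcal U_{ad}$. Let $(\uu_n,\vartheta_n)$ solve \eqref{lift}. By Proposition~\ref{cone} and Lemma~\ref{temp}, the norms $\|\uu_n\|$ and $\|\vartheta_n\|$ are bounded above and below, $\uu_n$ is bounded in $L^4_t\BB$, and $\vartheta_n$ is bounded in $L^\infty_tV$. The time derivatives are then bounded in $L^2_tH^{-2}_x$.

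By \eqref{tail} and the Arzel\`a--Ascoli theorem, a subsequence converges in $C([0,T];\HH\times H)$, and its limit lies in $\mathcal X([0,T])$. We can now pass to the limit in every term of \eqref{lift}. The limit is therefore the solution with control $\Hc$. The tracking terms converge and the penalty is weakly lower semicontinuous, so $\Hc$ is a minimizer.
\end{proof}

\section{Blow-up above the critical exponent}\label{s4}
We now show that the range of $s$ in Theorem~\ref{well} cannot be extended beyond $s_*$.

\begin{theorem}\label{main}
Let $1\le p,q\le\infty$, $s>s_*$ and $T>0$. For every smooth $\y_0\in\mathcal M_1$ and every $\theta_0\in V\cap\mathcal M_2$, there is a control
\[
\Hc\in L^p(0,T;\WW^{-s,q})\cap L^2_{\rm loc}([0,T);\HH)
\]
whose strong solution on $[0,T)$ satisfies $\y(t)\rightharpoonup0$ weakly in $\HH$ as $t\uparrow T$. In particular, $\|\nabla\y(t)\|\to\infty$, and \eqref{sys} has no mild solution on $[0,T]$.
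\end{theorem}

\begin{remark}
Take $p=\infty$, $q=2$ and $1<s<3/2$. The unconstrained Boussinesq equations have a global solution in $\mathcal X([0,T])$ for every force in this space: one subtracts the Stokes solution, which lies in $L^4_tL^4_x$ by \eqref{young} and \eqref{smooth}, and applies the usual energy estimate. In this range the blow-up is caused by the constraint.
\end{remark}

\subsection{From paths to controls}
Given $\alpha>0$, we let the wave number grow according to
\[
N(t)=\big(\alpha(T-t)\big)^{-1/\alpha},\qquad N'=N^{1+\alpha},\qquad\text{and put}\quad \mathcal L=\partial_t-\nu(\Delta+N^2).
\]
We work on an interval $[t_0,T)$ with $t_0>0$ so close to $T$ that $N$ is large.

\begin{lemma}\label{path}
Let $s>s_*$, and let $\UU$ be smooth on $[t_0,T)\times\TT^2$ with values in $\HH\setminus\{0\}$. Put
\[
\y=\UU/\|\UU\|,\qquad \mathcal R=\|\UU\|^{-1}\mathcal L\UU+B(\y,\y).
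\]
Assume that $\y(t)\rightharpoonup0$ as $t\uparrow T$ and that $\mathcal R\in L^p(t_0,T;\WW^{-s,q})$. Assume also that either $\y\in L^2(t_0,T;L^\infty)$, or $q\le2$ and $s\ge0$. Then the conclusion of Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}
Extend $\UU$ to $[0,t_0]$ by a polygonal path of nonzero smooth fields starting at $\y_0$. Let $\theta$ be given by Lemma~\ref{temp} on compact subintervals of $[0,T)$, and put $\Hc=\mathcal R-\beta\PP(\theta e_2)$. The right-hand side of the first equation in \eqref{sys} equals $\pi_{\y}(\UU'/\|\UU\|-\nu N^2\y)=\y'$. Thus $(\y,\theta)$ is the strong solution on $[0,T)$.

It remains to bound $\PP(\theta e_2)$ in $\WW^{-s,q}$. If $q\le2$ and $s\ge0$, this follows from $\|\theta\|=1$. If $\y\in L^2_tL^\infty_x$, then \eqref{quot} gives $\Theta'\le(2\kappa)^{-1}\|\y\|_{L^\infty}^2\Theta$, so $\theta\in L^\infty(0,T;V)$. Moreover $\VV\subset\WW^{-s,q}$ by \eqref{emb}, because $s_*\ge-1$ always, and $s_*\ge0$ for $q\ge2$.

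A mild solution on $[0,T]$ would agree with $(\y,\theta)$ on $[0,T)$ by Lemma~\ref{local}. Its velocity at time $T$ would then be zero, which is impossible. Finally $\|\nabla\y(t)\|\to\infty$, since the embedding $\VV\subset\HH$ is compact.
\end{proof}

\subsection{Shear flows and beams}
Fix an even function $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. Throughout, $0<\eps<\frac12$.

\begin{lemma}[Shear flows]\label{shear}
There are paths $\UU$ with $\y\rightharpoonup0$ and $\sup_t\|\y\|_{L^\infty}<\infty$ such that
\begin{enumerate}
\item[\rm(a)] $\|\mathcal R\|_{-s,q}\le CN^{2-s}$, with $\alpha=2$;
\item[\rm(b)] $\|\mathcal R\|_{-s,q}\le CN^{1+\eps-s}$, with $\alpha=\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) take $\UU=\sum_{j\ge1}\varphi(j-\log_2N)\sin(2\pi2^jx_1)\,e_2$. For (b) take
\begin{equation}\label{SN}
\UU=S_N(x_1)\,e_2,\qquad S_N(x_1)=\sum_{j\ge1}\varphi\Big(j-\frac N{2\pi}\Big)\sin(2\pi jx_1).
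\end{equation}
Each sum has at most four nonzero terms, all with $|k|\asymp N$, and at least one coefficient equals $1$. Hence $\|\UU\|\asymp\|\UU\|_{L^\infty}\asymp1$. Also $B(\y,\y)=0$. In (a), $\|\mathcal L\UU\|_{L^\infty}\le C(N'/N+N^2)\le CN^2$. In (b), $||k|^2-N^2|\le CN$ on the spectrum, so $\|\mathcal L\UU\|_{L^\infty}\le C(N'+N)\le CN^{1+\eps}$.
\end{proof}

\begin{lemma}[A beam]\label{beam}
Let $q\le2$, $s>2-2/q$ and $\alpha=\eps$. There is a path $\UU$ with $\y\rightharpoonup0$ and
\[
\|\mathcal R\|_{-s,q}\le C\big(N^{\frac54-\frac1{2q}+\eps-s}+1\big).
\]
\end{lemma}

\begin{proof}
With $S_N$ as in \eqref{SN}, let
\[
\UU=\nabla^\perp\Psi,\qquad\Psi=S_N(x_1)g_N(x_2),\qquad g_N(x_2)=\sum_{n\in2\pi\mathbb Z}\varphi(n/\sqrt N)e^{inx_2}.
\]
On the spectrum of $\Psi$ we still have $||k|^2-N^2|\le CN$. By Parseval's identity, $\|\UU\|\asymp N\|\Psi\|\asymp N^{5/4}$.

By Poisson summation, each of $g_N$, $N\partial_Ng_N$ and $N^{-1}g_N''$ is the periodization of $\sqrt N\,G(\sqrt Nx_2)$ for some fixed Schwartz function $G$. Their $L^q$ norms are thus at most $CN^{\frac12-\frac1{2q}}$. Since
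\[
\mathcal L\Psi=(\mathcal LS_N)g_N+S_N\,(N^{1+\eps}\partial_Ng_N-\nu g_N''),
\]
we obtain $\|\mathcal L\UU\|_{-s,q}\le CN^{1-s}N^{1+\eps}N^{\frac12-\frac1{2q}}$. Division by $\|\UU\|$ gives the first term of the bound.

The projection $\PP$ annihilates gradients, so $B(\UU,\UU)=-\PP\big((\Delta\Psi+N^2\Psi)\nabla\Psi\big)$. The field in parentheses has mean zero, and its $L^1$ norm is at most $CN\|\Psi\|\|\nabla\Psi\|\le C\|\UU\|^2$. By \eqref{emb}, $\|B(\y,\y)\|_{-s,q}\le C$.
\end{proof}

\subsection{Radial flows}
Fix a radial $\chi\in C_c^\infty(\{|x|<\frac14\})$ with $\chi=1$ for $|x|\le\frac18$. If $\Psi$ is smooth and radial on $\mathbb R^2$, we regard $\UU=\nabla^\perp(\chi\Psi)$ as a field on $\TT^2$. It satisfies $B(\UU,\UU)=0$, because $\UU\cdot\nabla\UU$ is the gradient of a compactly supported radial function.

Fix also a real radial Schwartz function $\Phi$ whose Fourier transform is supported in $\frac12\le|\xi|\le2$ and equals $1$ near the unit circle. We call a function \emph{negligible} if each of its spatial derivatives is $O(N^{-m})$ for every $m$. Let $G$ be any Schwartz function with Fourier support in the same annulus. Then $\chi G(N\cdot)$ differs from the periodization of $G(N\cdot)$ by a negligible function. That periodization has spectrum in $|k|\asymp N$ and $L^q$ norm $O(N^{-2/q})$. Hence
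\begin{equation}\label{bump}
\|\nabla^\perp(\chi\,G(N\cdot))\|_{-s,q}\le C_GN^{1-s-2/q}.
\end{equation}

\begin{lemma}[A shrinking vortex]\label{vortex}
Let $\alpha=2+\eps$. There is a path $\UU$ with $\y\rightharpoonup0$, $\y\in L^2(t_0,T;L^\infty)$ and $\|\mathcal R\|_{-s,q}\le CN^{3+\eps-s-2/q}$.
\end{lemma}

\begin{proof}
Take $\Psi=\Phi(Nx)$. Then $\|\UU\|\asymp1$ and $\UU\rightharpoonup0$. Also $\|\y\|_{L^\infty}\le CN$, and $\int N^2dt=\int N^{-1-\eps}dN<\infty$. Finally,
\[
\mathcal L\Psi=N^{2+\eps}(x\cdot\nabla\Phi)(Nx)-\nu N^2(\Delta\Phi+\Phi)(Nx),
\]
and the commutator $[\Delta,\chi]\Psi$ is negligible. The bound follows from \eqref{bump}.
\end{proof}

In the last example the force is again a bump of width $1/N$. It now oscillates in time and excites a circular wave whose radius is much larger, of order $N^{-\eps}$.

\begin{lemma}[A circular wave]\label{wave}
Let $q\le2$, $s\ge0$ and $\alpha=\eps$. There is a path $\UU$ with $\y\rightharpoonup0$ and
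\[
\|\mathcal R\|_{-s,q}\le C\big(N^{\frac52-\frac2q+\frac\eps2-s}+1\big).
\]
\end{lemma}

\begin{proof}
Put $\omega=N^{1+\eps}=N'$, $\tau=\nu(|\xi|^2-N^2)$ and $d=\tau+i\omega$. Define functions of $(\xi,N)$ by
\[
c_0=\frac{\hat\Phi(\xi/N)}{d},\qquad c_{j+1}=-\frac\omega d\,\partial_Nc_j .
\]
Fix an integer $n\ge2/\eps$. Let $\UU=\nabla^\perp(\chi\Psi)$, where $\Psi$ is the real radial function with
\[
\hat\Psi=\operatorname{Re}\Big(e^{iN}\sum_{j=0}^nc_j\Big).
\]
Since $(\partial_t+\tau)(e^{iN}c_j)=e^{iN}d\,(c_j-c_{j+1})$, the sum telescopes:
\begin{equation}\label{tele}
\mathcal L\Psi=N^2\cos N\;\Phi(Nx)-r,\qquad \hat r=\operatorname{Re}(e^{iN}d\,c_{n+1}).
\end{equation}

\noindent\textbf{Error terms.}
Let $\partial^m$ denote any derivative of order $m$ in $(\xi,N)$. For $N/2\le|\xi|\le2N$ and $m\ge1$ we have $|\partial^md|\le CN^{2-m}\le C|d|N^{-\eps m}$, because $|d|\ge\omega$. Hence $|\partial^m(\omega/d)|\le CN^{-\eps m}$ for $m\ge0$. By induction on $j$,
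\begin{equation}\label{symbol}
|\partial^mc_j|\le C_{j,m}|d|^{-1}N^{-\eps(j+m)}.
\end{equation}
In particular $\|r\|_{H^1(\mathbb R^2)}\le CN^{2-\eps(n+1)}\le C$. Integration by parts in $\xi$ gives
\[
|x|^m|\nabla^l\Psi(x)|\le C_{l,m}N^{l+2-\eps m}\qquad\text{for all } l,m .
\]
Thus $[\Delta,\chi]\Psi$ is negligible, and $(1-\chi)\Psi$ is smaller than every power of $N$ in $L^1(\mathbb R^2)\cap H^1(\mathbb R^2)$. From \eqref{tele} and \eqref{bump} we obtain
\begin{equation}\label{LU}
\|\mathcal L\UU\|_{-s,q}\le C(N^{3-s-2/q}+1).
\end{equation}

\noindent\textbf{Size of the wave.}
For radial functions, $d\xi=(\pi/\nu)\,d\tau$. On $|\tau|\le\omega$ we have $\hat\Phi(\xi/N)=1$ for large $N$, and
\[
\int_{-\omega}^\omega\big(\operatorname{Re}(e^{iN}c_0)\big)^2d\tau=\int_{-\omega}^\omega\frac{(\tau\cos N+\omega\sin N)^2}{(\tau^2+\omega^2)^2}\,d\tau\ge\frac1{6\omega}.
\]
By \eqref{symbol}, $\|c_j\|_{L^2(\mathbb R^2)}\le CN^{-\eps}\omega^{-1/2}$ for $j\ge1$. Therefore $\|\UU\|\ge cN\omega^{-1/2}=cN^{(1-\eps)/2}$ for large $N$. Together with \eqref{LU}, this gives the bound on $\mathcal R$.

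Finally, $\hat\Psi$ vanishes for $|\xi|<N/2$, and $(1-\chi)\Psi\to0$ in $L^1$. So each Fourier coefficient of $\y$ tends to zero, and $\y\rightharpoonup0$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}[Proof of Theorem~\ref{main}]
The exponent $s_*$ equals one of the five numbers in \eqref{sstar}. In each case we verify the hypotheses of Lemma~\ref{path}, taking $\eps$ sufficiently small.

If $s_*=2-2/p$, then $p<\infty$ and $p(2-s)<2$. Lemma~\ref{shear}(a) gives
\[
\int_{t_0}^T\|\mathcal R\|_{-s,q}^p\,dt\le C\int_1^\infty N^{p(2-s)-3}\,dN<\infty .
\]
If $s_*=3-2/p-2/q$, then $p<\infty$ and $p(3-s-2/q)<2$. Lemma~\ref{vortex} gives
\[
\int_{t_0}^T\|\mathcal R\|_{-s,q}^p\,dt\le C\int_1^\infty N^{p(3+\eps-s-2/q)-3-\eps}\,dN<\infty .
\]
If $s_*=1$, then $\|\mathcal R\|_{-s,q}$ is bounded by Lemma~\ref{shear}(b). In these three cases $\y\in L^2(t_0,T;L^\infty)$.

In the two remaining cases, $q\le2$ and $s>0$. If $s_*=\frac54-\frac1{2q}$, then $s>s_*\ge2-2/q$, and $\|\mathcal R\|_{-s,q}$ is bounded by Lemma~\ref{beam}. If $s_*=\frac52-\frac2q$, it is bounded by Lemma~\ref{wave}.
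\end{proof}

\begin{remark}
Theorems~\ref{well} and \ref{main} decide every triple $(p,q,s)$ except those with $s=s_*$ and either $q=1$, or $q<2<p$. We do not know the answer in these cases.
\end{remark}

\end{document}
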